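# On the Maximum-Likelihood Success Probability of MDS-Based (Partial) Unit Memory Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well an $(n,k|k_1)$ (Partial) Unit Memory code can be decoded if we only know that its constituent block codes are MDS. For random erasures and $k_1\le 0.82\min\{k,n-k\}$, one random-walk formula gives the maximum-likelihood success probability of every such code, up to a geometrically distributed number of erasures per block. For fixed $k/n$ and $k_1/n$ with $k_1\le k(n-k)/(3n)$, and independent erasures of any probability $p<1-k/n$, every such code fails at most a constant factor more often than the best encoder with the same rate and number of states. It also has the optimal exponent in the $q$-ary symmetric channel. Near capacity, both statements hold for every fixed $k_1/n<\min\{k/n,1-k/n\}$. Reed–Solomon Unit Memory codes, in contrast, miss the corresponding bound.

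## 1 Introduction

(Partial) Unit Memory ((P)UM) codes go back to Lee [9] and Lauer [8]. They are convolutional codes assembled from block codes, commonly from Reed–Solomon (RS) codes [16, 17]. The decoder of Dettmar and Sorger [2] calls the block decoders in four steps, and it was applied to erasures in [7]. Puchinger, Müelich and Bossert [11] computed its success probability and showed that it beats independent block codes when the noise is small enough.

The formula in [11] is the same for all codes with MDS constituents, since the four-step decoder uses only the decoding radii. The erasure patterns that a maximum-likelihood (ML) decoder corrects do depend on the code. *Does the MDS property nevertheless determine the ML success probability, and how far is this probability from the best possible?*

Earlier results of comparable strength rely on randomness or on large fields. Error exponents are known for ensembles of UM codes [14] and of time-invariant convolutional codes [12]. Exact erasure probabilities are known for random time-varying codes whose nontrivial minors are all nonzero [6, 13]. Maximum distance profile codes have optimal erasure guarantees [15], but long profiles require fields of superlinear size [1].

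In this paper, we treat *every* code with MDS constituents. Write $R=k/n$ and $\mu=k_1/n$.

- For $k_1\le0.82\min\{k,n-k\}$, we bound the ML erasure failure probability from both sides by one analytic expression. The numbers of erasures per block may be arbitrarily correlated, provided their positions are uniformly random (Theorem 1).
- For independent erasures, every such code is optimal up to a constant factor. This holds for all $p<1-R$ if $\mu\le R(1-R)/3$, and for $p$ near $0$ or $1-R$ if $\mu<\min\{R,1-R\}$ (Theorem 2, Corollary 1). In the same ranges, the exponent for errors is optimal (Theorem 5).
- Some restriction on $\mu$ is necessary (Theorem 3).

The results cover the classical time-invariant RS construction over any field with more than $n$ elements. To our knowledge, no explicit PUM codes over fields of linear size were known to have the optimal exponent, except in the low-noise range where the four-step decoder attains it.

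## 2 (Partial) Unit Memory Codes

Our notation follows [11]. Let $\mathbb F$ be a field with $q$ elements, let $1\le k_1\le\min\{k,n-k\}$, and let $G_0^*,G_1^*\in\mathbb F^{k_1\times n}$ and $G_0^\diamond\in\mathbb F^{(k-k_1)\times n}$. We require all $k+k_1$ rows to be linearly independent. The constituent codes are the row spaces
$$\mathcal C_\alpha=\langle G_0^*,G_0^\diamond,G_1^*\rangle,\quad \mathcal C_0=\langle G_0^*,G_0^\diamond\rangle,\quad \mathcal C_1=\langle G_0^\diamond,G_1^*\rangle,\quad \mathcal C_{01}=\langle G_0^\diamond\rangle .$$
The (P)UM code is called *MDS-based* if all four are MDS. The zero code counts as MDS.

### 2.1 Encoding

The $t$-th information vector is $(s_t,u_t)$, with *state* $s_t\in\Sigma:=\mathbb F^{k_1}$ and $u_t\in\mathbb F^{k-k_1}$. With $s_0=s_L=0$, the code sequence is
$$c_t=s_tG_0^*+u_tG_0^\diamond+s_{t-1}G_1^*,\qquad t=1,\dots,L .$$
This is a PUM code if $k_1<k$ and a UM code if $k_1=k$. The block $c_t$ determines $s_{t-1}$, $u_t$ and $s_t$.

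The *RS construction* reads the vectors as polynomials and evaluates
$$c_t(x)=s_t(x)+x^{k_1}u_t(x)+x^ks_{t-1}(x)\tag{1}$$
at $n$ distinct nonzero points. It is MDS-based.

### 2.2 Decoding

Until Section 4.3, the channel causes erasures. Let $S_t$ be the set of received positions in block $t$, and put
$$X_t=n-|S_t|,\qquad Z_t=X_t-(n-k)=k-|S_t| .$$
A code sequence is *hidden* if each $c_j$ vanishes on $S_j$. The received symbols determine the $t$-th code block unless some hidden sequence has $c_t\ne0$. We denote the probability of this failure by $F_t$, so the ML success probability is $P_t=1-F_t$.

Consider a linear code $\mathcal C$ of dimension $K$ and a set $S$ of positions. Let $\operatorname{rk}S$ be the rank of the corresponding columns of a generator matrix, and define
$$\kappa(\mathcal C,S)=K-\operatorname{rk}S,\qquad \nu(\mathcal C,S)=|S|-\operatorname{rk}S .$$
Thus $\kappa$ is the dimension of the subcode vanishing on $S$. The *waste* $\omega(\mathcal C,S)$ is $\nu$ if $\kappa\ge1$, and $0$ otherwise. In both cases,
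$$\kappa=(K-|S|+\omega)^+,\qquad\text{where } y^+=\max\{y,0\}.\tag{2}$$

For subspaces $A,B\subseteq\Sigma$, let $\mathcal C(A,B)=AG_1^*+\mathcal C_{01}+BG_0^*$. Its dimension is $k-k_1+\dim A+\dim B$, and
$$\mathcal C_0\subseteq\mathcal C(A,\Sigma)\subseteq\mathcal C_\alpha,\qquad \mathcal C_{01}\subseteq\mathcal C(A,0)\subseteq\mathcal C_1,\qquad \mathcal C_{01}\subseteq\mathcal C(0,B)\subseteq\mathcal C_0.\tag{3}$$
ML decoding can be described in three steps.

1. *Forward.* Set $A_0=0$. Let $A_t$ consist of the components $s_t$ of the words in $\mathcal C(A_{t-1},\Sigma)$ that vanish on $S_t$. Its dimension $d_t$ is
$$d_t=\kappa(\mathcal C(A_{t-1},\Sigma),S_t)-\kappa(\mathcal C(A_{t-1},0),S_t).\tag{4}$$
2. *Backward.* Set $B_{L+1}=0$. Let $B_t$ consist of the components $s_{t-1}$ of the words in $\mathcal C(\Sigma,B_{t+1})$ that vanish on $S_t$.
3. *Merging.* Block $t$ fails if and only if $\kappa(\mathcal C(A_{t-1},B_{t+1}),S_t)\ge1$.

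Carrying one particular solution along with each subspace gives a decoder with $O(n^3)$ field operations per block.

## 3 Universal Expressions for the Success Probability

The codes $\mathcal C(A,B)$ depend on the erasures in other blocks and need not be MDS. By (3), however, those we need lie between two MDS codes, and this suffices against random erasures. The double counting below is related to the sampling lemma of Gärtner and Welzl [5]. For $0\le a<b\le n$, let
$$\lambda(a,b)=\max_{a\le r\le b-1}\frac{(r+1)(b-1-r)}{(a+1)(n-r)} .$$

**Lemma 1.** *Let $\mathcal C\subseteq\mathbb F^n$ be a linear code of dimension $K$ that contains an MDS code of dimension $a$ and is contained in an MDS code of dimension $b>a$.*

*(i) If $S$ is uniformly random of a given size, then $\mathrm P(\omega(\mathcal C,S)\ge e)\le\lambda(a,b)^e$ for all integers $e\ge1$.*

*(ii) Let $S$ contain each position independently with probability $1-p$. If $(b-K)(1-p)\le\eta(a+1)p$ for some $\eta<1$, then for all $y\ge1$,*
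$$\mathrm P(\kappa(\mathcal C,S)=y)\le\frac{\mathrm P(K-|S|=y)}{1-\eta}.$$

*Proof.* Any $a$ columns are independent. A set of rank less than $K$ has at most $b-1$ elements, since a nonzero codeword vanishes on it.

Suppose that $\nu=\nu(\mathcal C,S)\ge1$. The linear dependencies among the columns in $S$ form a space of dimension $\nu$. Its support has rank at least $a$, and hence at least $a+\nu$ elements. Deleting any one of them preserves the rank of $S$ and lowers $\nu$ by one. Repeating this and dividing by the number of orders, we obtain:

$(*)$ If $\nu(\mathcal C,S)\ge e$, then at least $\binom{a+e}{e}$ subsets $I\subseteq S$ of size $|S|-e$ have the same rank as $S$.

(i) Write $|S|=r+e$. The probability is zero unless $a\le r\le b-1-e$. Let $I$ be a uniformly random $r$-subset of $S$, and consider the event $\operatorname{rk}I=\operatorname{rk}S<K$. We bound its probability from below by $(*)$. For an upper bound, condition on $I$. If $\operatorname{rk}I<K$, at most $b-1-r$ further columns lie in the span of $I$. Hence
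$$\mathrm P(\omega\ge e)\,\frac{\binom{a+e}{e}}{\binom{r+e}{e}}\le\frac{\binom{b-1-r}{e}}{\binom{n-r}{e}}\le\Big(\frac{b-1-r}{n-r}\Big)^e .$$
The claim follows from $\binom{r+e}{e}/\binom{a+e}{e}\le\big(\frac{r+1}{a+1}\big)^e$.

(ii) Let $r=K-y$. The span of $r$ independent columns contains at most $b-K$ further columns. Otherwise, adding $K-1-r$ columns that raise the rank would give at least $b$ positions of rank $K-1$. By $(*)$, the number of sets of rank $r$ and size $r+\nu$ is therefore at most
$$\binom nr\frac{\binom{b-K}{\nu}}{\binom{a+\nu}{\nu}}\le\binom nr\Big(\frac{b-K}{a+1}\Big)^\nu .$$
Each has probability $(1-p)^{r+\nu}p^{n-r-\nu}$. Summing over $\nu$ gives at most $\mathrm P(|S|=r)\sum_{\nu\ge0}\eta^\nu$. ∎

### 3.1 Arbitrary Weight Distributions

Let $X=(X_1,\dots,X_L)$ have any joint distribution. Given $X$, let the sets $S_t$ be independent and uniformly random of sizes $n-X_t$.

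Write $[y]=\min\{k_1,y^+\}$. For an integer sequence $x$, put $z_j=x_j-(n-k)$ and define two walks by
$$U_0=0,\quad U_j=[U_{j-1}+z_j],\qquad V_{L+1}=0,\quad V_j=[V_{j+1}+z_j].$$
The walk $U$ is the PUM analogue of the *information debt* of [10, 13]. For a random sequence $x$, let
$$\Phi_t(x)=\mathrm P(U_{t-1}+z_t+V_{t+1}>k_1).$$
This event is increasing in every $x_j$. If the $z_j$ are i.i.d., the transition matrix $M_{uv}=\mathrm P([u+z_1]=v)$ gives
$$\Phi_t(x)=\sum_{u,v=0}^{k_1}(M^{t-1})_{0u}\,(M^{L-t})_{0v}\;\mathrm P(z_1>k_1-u-v).\tag{5}$$

**Theorem 1.** *Suppose that $\lambda:=\max\{\lambda(k,k+k_1),\lambda(k-k_1,k)\}<1$. Let $N,N'$ be independent sequences of i.i.d. variables, independent of $X$, with $\mathrm P(N_j\ge e)=\mathrm P(N'_j\ge e)=\lambda^e$ for $e=0,1,\dots$. Then every MDS-based code satisfies, for all $t$,*
$$\Phi_t(X-N-N')\le F_t\le\Phi_t(X+N).$$

*Proof.* We condition on $X$. Let $\omega_j$ be the larger of $\omega(\mathcal C(A_{j-1},\Sigma),S_j)$ and $\omega(\mathcal C(A_{j-1},0),S_j)$. By (3), the first is zero if $|S_j|\le k$, and the second is zero if $|S_j|\ge k$. Lemma 1(i) thus gives
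$$\mathrm P(\omega_j\ge e\mid S_1,\dots,S_{j-1})\le\lambda^e .$$
Coupling one step at a time, we may assume $\omega_j\le N_j$ for all $j$.

*Upper bound.* Let $z,U,V$ belong to $X+N$. By (2) and (4), $d_j\le[d_{j-1}+z_j]$, so $d_j\le U_j$.

Take a hidden sequence with $c_t\ne0$, and let $m\ge t$ be the first index with $s_m=0$. Then $c_m$ is a nonzero word of $\mathcal C(A_{m-1},0)$ that vanishes on $S_m$. By (2), $U_{m-1}+z_m>k_1$. Hence
$$U_{j-1}+z_j+V_{j+1}>k_1\tag{6}$$
holds for $j=m$.

Now let $t\le j<m$ and assume (6) for $j+1$. Since $0\ne s_j\in A_j$, we have $1\le U_j\le k_1$. It follows that $U_j\le U_{j-1}+z_j$ and
$$V_{j+1}=[z_{j+1}+V_{j+2}]\ge k_1-U_j+1 .$$
These two inequalities give (6) for $j$. By induction, it holds for $j=t$.

*Lower bound.* Let $y=d_{j-1}+Z_j$. By (2) and (4),
$$d_j\ge y^+-(y-k_1+N_j)^+\ge[y]-N_j .$$
With $N_0=0$, the numbers $\tilde d_j=d_j+N_j$ therefore satisfy $\tilde d_j\ge[\tilde d_{j-1}+Z_j-N_{j-1}]$.

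We use this only for $j<t$. For $j>t$, we reveal the sets in the order $S_L,\dots,S_{t+1}$ and couple $N_j$ to $\omega(\mathcal C(0,B_{j+1}),S_j)$ instead. With $N_{L+1}=0$ and $\tilde d_j=\dim B_j+N_j$, the same argument gives $\tilde d_j\ge[\tilde d_{j+1}+Z_j-N_{j+1}]$.

Block $t$ fails whenever $\dim\mathcal C(A_{t-1},B_{t+1})>|S_t|$, that is, whenever
$$\tilde d_{t-1}+(Z_t-N_{t-1}-N_{t+1})+\tilde d_{t+1}>k_1 .$$
Thus $F_t\ge\Phi_t(X')$, where $X'$ arises by subtracting at most two of the $N_j$ from each entry of $X$, and no $N_j$ is used twice. Monotonicity completes the proof. ∎

The hypothesis holds for most admissible $k_1$. The AM–GM inequality gives
$$\lambda(a,b)\le\frac{(\sqrt{n+1}-\sqrt{n-b+1})^2}{a+1}.$$
Hence $\lambda<1$ if $k_1<2\sqrt{(n+1)(k'+1)}-2k'-1$ for both $k'\in\{k,n-k\}$. The right-hand side exceeds $2(\sqrt{nk'}-k')\ge2(\sqrt2-1)\min\{k,n-k\}$. So $k_1\le0.82\min\{k,n-k\}$ suffices. For fixed ratios $k/n$ and $k_1/n$ in this range, the mean $\lambda/(1-\lambda)$ of $N_j$ stays bounded as $n$ grows.

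### 3.2 Independent Erasures

From now on, each position is erased independently with probability $p$. We fix $R=k/n$, $\mu=k_1/n>0$ and $0<p<1-R$, and let $n\to\infty$. Implied constants depend only on $R,\mu,p$, and not on the code, $q$, $t$ or $L$. Let $Z$ be distributed as $Z_1$, and put
$$D(x)=(1-R+x)\ln\frac{1-R+x}{p}+(R-x)\ln\frac{R-x}{1-p},\qquad T_\ell=\mathrm P(Z_1+\dots+Z_\ell>k_1).$$
The function $D$ is positive and increasing on $[0,R]$. The Chernoff bound and Stirling's formula give
$$\mathrm P(Z_1+\dots+Z_\ell\ge\ell xn)\le e^{-n\ell D(x)},\qquad T_\ell=\Theta\big(n^{-1/2}e^{-n\ell D(\mu/\ell)}\big).\tag{7}$$
The first estimate holds for all $\ell$ and $0\le x\le R$, and the second for fixed $\ell$ with $\mu/\ell<R$.

We begin with a converse, based on the usual termination argument (cf. [4]).

**Lemma 2.** *(i) Every (P)UM code has $F_t\ge T_\ell/\ell$ for $\ell\le t\le L-\ell+1$.*

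*(ii) Consider any encoder, possibly nonlinear and time-varying, with at most $q^{k_1}$ states, $k$ uniformly random input symbols per block and $n$ output symbols per block. For any decoder, the error probability of the information vectors, averaged over any $\ell$ consecutive blocks, is at least $T_\ell/(2\ell)$.*

*Proof.* With probability $T_\ell$, fewer than $\ell k-k_1$ symbols are received in $\ell$ given consecutive blocks.

(i) The code sequences that start and end these blocks in the zero state, and are zero elsewhere, form a space of dimension $\ell k-k_1$. In the above event, a nonzero one is hidden. So for some $i\le\ell$, with probability at least $T_\ell/\ell$, one of them is hidden and nonzero in the $i$-th of these blocks. Shift the interval so that this is block $t$.

(ii) Reveal all other inputs and the state after the $\ell$ blocks. In the above event, the $q^{\ell k}$ possible inputs lead to at most $q^{\ell k-1}$ observations. The decoder then errs on one of the $\ell$ vectors with probability at least $1-1/q\ge1/2$. ∎

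A *detour* is a nonzero piece of a code sequence whose first and last states are zero and whose inner states are nonzero. Let $\pi_\ell$ be the probability that a given interval of $\ell$ blocks carries a hidden detour. A failed block lies in such an interval, so
$$F_t\le\sum_{\ell\ge1}\ell\,\pi_\ell .\tag{8}$$
For MDS-based codes, $\pi_1=T_1$. A hidden detour on blocks $1,\dots,\ell$ implies
$$d_1,\dots,d_{\ell-1}\ge1\qquad\text{and}\qquad\kappa(\mathcal C(A_{\ell-1},0),S_\ell)\ge1.\tag{9}$$

The next lemma shows that the ML decoder quickly recovers a lost state. Its proof reveals positions one at a time, as in Didier's bound for block codes [3].

**Lemma 3.** *Let $\mu<1-R$ and $\theta=\ln\frac{(1-R)(1-p)}{Rp}>0$. There is a $\rho=e^{-\Omega(n)}$ such that, for every MDS-based code and every subspace $A_{j-1}$,*
$$\mathbb E\big[e^{\theta d_j}\mathbf 1_{d_j\ge1}\mid A_{j-1}\big]\le\rho\,e^{\theta d_{j-1}}.$$
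*Moreover, $\sum_{\ell\ge2}\ell\pi_\ell\le(2+o(1))e^{-2nD(0)}$.*

*Proof.* We have $d_j\le\kappa:=\kappa(\mathcal C(A_{j-1},\Sigma),S_j)$. If $|S_j|\le k$, then $\kappa=d_{j-1}+Z_j$.

If $|S_j|>k$, reveal the positions of $S_j$ in random order. After $k$ of them, the vanishing subcode has dimension $d_{j-1}$. As long as it is nonzero, it contains a word of weight greater than $\delta n$, where $\delta=1-R-\mu$. The next position therefore lowers its dimension with probability at least $\delta$. Define $\theta'\in(0,\theta)$ by $e^{-\theta'}=1-\delta+\delta e^{-\theta}$. There are $-Z_j$ such steps, so
$$\mathbb E[e^{\theta\kappa}\mathbf 1_{\kappa\ge1}\mid Z_j]\le e^{\theta d_{j-1}+\theta'Z_j}.$$

We can thus take $\rho=\mathbb Ee^{\theta Z}+\mathbb Ee^{\theta'Z}$. The function $\sigma\mapsto\frac1n\ln\mathbb Ee^{\sigma Z}$ is convex and independent of $n$. It vanishes at $0$ and has its minimum $-D(0)$ at $\theta$. Hence $\rho=e^{-\Omega(n)}$.

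In (9), we have $d_1\le Z_1^+$, so $\mathbb E[e^{\theta d_1}\mathbf 1_{d_1\ge1}]\le e^{-nD(0)}$. The last condition of (9) forces $Z_\ell\ge1$, because $\mathcal C_1$ is MDS. Therefore $\pi_\ell\le e^{-2nD(0)}\rho^{\ell-2}$ for $\ell\ge2$, and summation gives the second claim. ∎

### 3.3 Partial Unit Memory Codes ($k_1<k$)

By Lemma 2 and (7), no encoder with $q^{k_1}$ states has an exponent larger than
$$E=\min_{\ell\ge1}\ \ell\,D(\mu/\ell).$$
The minimum is attained at some $\ell^*$, since $\ell D(\mu/\ell)\ge\ell D(0)\to\infty$.

**Theorem 2.** *Let $\mu<\min\{R,1-R\}$ and $\gamma=\min\{\mu,(R-\mu)p/(1-p)\}$. Assume one of the following:*

*(a) $D(\mu)<2D(0)$;*

*(b) $p>\mu/(R+\mu)$ and $E<D(0)+D(\gamma)$.*

*Then every MDS-based code satisfies*
$$F_t=\Theta\big(n^{-1/2}e^{-nE}\big)\qquad\text{for }\ell^*\le t\le L-\ell^*+1,$$
*and the upper bound holds for all $t$. In particular, no encoder as in Lemma 2(ii) is better on average by more than a constant factor.*

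*Proof.* The lower bounds follow from Lemma 2 and (7). By (8), it remains to show that
$$\sum_{\ell\ge1}\ell\pi_\ell=O\big(n^{-1/2}e^{-nE}\big).\tag{10}$$
In case (a), we have $E=D(\mu)$, and (10) follows from $\pi_1=T_1$ and Lemma 3.

In case (b), choose $\gamma'\in(0,\gamma)$ with $E<D(0)+D(\gamma')$. Then choose $\eta<1$ with
$$\mu(1-p)\le\eta Rp,\qquad\gamma'(1-p)\le\eta(R-\mu)p .$$
Put $W=1/(1-\eta)$ and $g=\lfloor\gamma'n\rfloor$.

We first treat blocks $1,\dots,\ell-1$ in (9). Lemma 1(ii) applies to $\mathcal C(A_{j-1},\Sigma)$ with $a=k$ and $b=k+k_1$, whatever $A_{j-1}$ is. Let $h:\mathbb Z\to[0,\infty)$ be nondecreasing. Since $d_j\le\kappa(\mathcal C(A_{j-1},\Sigma),S_j)$, we get
$$\mathbb E[h(d_j)\mathbf 1_{d_j\ge1}\mid A_{j-1}]\le W\,\bar h(d_{j-1}),\qquad\bar h(d):=\mathbb E\,h(d+Z).$$
The function $\bar h$ is again nondecreasing, so induction gives
$$\mathbb E[h(d_{\ell-1})\mathbf 1_{d_1,\dots,d_{\ell-1}\ge1}]\le W^{\ell-1}\,\mathbb E\,h(Z_1+\dots+Z_{\ell-1}).\tag{11}$$

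For the last block, let $\dim A=d$ and consider $\mathcal C(A,0)$. Here $a=k-k_1$, $b=k$ and $b-K=k_1-d$. If $k_1-d\le g$, Lemma 1(ii) gives
$$\mathrm P(\kappa(\mathcal C(A,0),S_\ell)\ge1)\le W\,\mathrm P(d+Z>k_1).$$
Otherwise, enlarge $A$ to dimension $k_1-g$. This cannot decrease $\kappa$, so the probability is at most $W\,\mathrm P(Z>g)$.

Now apply (11) to $h(d)=W\,\mathrm P(d+Z>k_1)+W\,\mathrm P(Z>g)\mathbf 1_{d\ge1}$. With (7), we obtain for $\ell\ge2$
$$\pi_\ell\le W^\ell T_\ell+W^\ell e^{-nD(\gamma')-n(\ell-1)D(0)} .$$
The second terms contribute $O(e^{-n(D(0)+D(\gamma'))})$ to (10), which is exponentially smaller than $e^{-nE}$. So is the contribution of the first terms with $\ell D(0)>E$, because $T_\ell\le e^{-n\ell D(0)}$. Finitely many terms remain, and each is $O(n^{-1/2}e^{-nE})$ by (7). ∎

**Corollary 1.** *The hypothesis of Theorem 2 holds*

1. *for all $0<p<1-R$, if $\mu\le R(1-R)/3$;*
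2. *for all $p$ sufficiently close to $0$ or to $1-R$, if $\mu<\min\{R,1-R\}$.*

*Proof.* 1. If $p>\mu/R$, then $\gamma=\mu$ and $E\le D(\mu)$, so (b) holds.

Otherwise $p\le x/3$, where $x=1-R$, and we verify (a). As $D$ is increasing, we may take $\mu=x(1-x)/3$. Up to a term independent of $p$,
$$\psi(p):=2D(0)-D(\mu)\quad\text{equals}\quad-(x-\mu)\ln p-(1-x+\mu)\ln(1-p).$$
This decreases for $p<x-\mu$, and $x/3<x-\mu$. So it suffices to consider
$$\psi(\tfrac x3)=2x\ln3+(1+\tfrac x3)(1-x)\ln(1-x)-2(1-x)\ln(1-\tfrac x3)-\tfrac x3(4-x)\ln(4-x).$$
We use $(1-x)\ln(1-x)\ge-x+x^2/2$ and $-\ln(1-x/3)\ge x/3$. By convexity, also $(4-x)\ln(4-x)\le4(1-x)\ln4+3x\ln3$. Therefore
$$\frac{\psi(x/3)}{x}\ge\Big(2\ln3-\frac{1+4\ln4}{3}\Big)+x\Big(\frac{4\ln4-3\ln3}{3}-\frac12\Big)>0.015+0.24x>0 .$$

2. For $p\to0$, we have $D(\mu)/D(0)\to(1-R+\mu)/(1-R)<2$, which gives (a).

Let $p\to1-R$. The first condition in (b) eventually holds, since $\mu<1-R$ is equivalent to $\mu/(R+\mu)<1-R$. Since $\mu<R$, both $\gamma$ and $D(\gamma)$ have positive limits. For each $\ell$, the limit of $\ell D(\mu/\ell)$ is $O(1/\ell)$, so $E\to0$. This gives the second condition. ∎

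### 3.4 Unit Memory Codes ($k_1=k$)

For UM codes, $T_1=0$, and Lemma 2 bounds the exponent by $E_{\mathrm{UM}}=\min_{\ell\ge2}\ell D(R/\ell)$. The MDS property no longer guarantees this value.

**Theorem 3.** *Let $R\le1/2$ and $0<p<1-R$, and let $t$ and $L-t$ exceed a suitable constant.*

*(i) The UM code (1) has $F_t\ge e^{-nE'+o(n)}$ for some $E'<E_{\mathrm{UM}}$.*

*(ii) Suppose that $E_{\mathrm{UM}}\le\ln(1/p)$, which holds for $p$ near $1-R$. Then for all $\mu<R$ sufficiently close to $R$, the PUM code (1) has $F_t\ge e^{-nE'+o(n)}$ for some $E'<E$.*

*Proof.* Let $\ell\ge2$ attain $E_{\mathrm{UM}}$. Consider the sequences on $\ell$ blocks with $s_0=s_\ell=0$ and all $u_j=0$. They form a space of dimension $(\ell-1)k_1$.

At an evaluation point $x$, the $\ell$ symbols $c_j(x)$ depend only on the $\ell-1$ values $s_1(x),\dots,s_{\ell-1}(x)$. If $x$ is received in $H_x$ of the blocks, it thus imposes at most $\min\{H_x,\ell-1\}$ independent conditions. The $H_x$ are i.i.d. copies of a binomial variable $H$ with parameters $\ell$ and $1-p$. The argument of Lemma 2(i) and Cramér's theorem give
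$$F_t\ge\frac1\ell\,\mathrm P\Big(\sum_x\min\{H_x,\ell-1\}<(\ell-1)k_1\Big)=e^{-nI(\mu)+o(n)},$$
where
$$I(\mu)=\max_{\sigma\ge0}\Big(-\sigma(\ell-1)\mu-\ln\mathbb Ee^{-\sigma\min\{H,\ell-1\}}\Big).$$
For $\mu>0$, the maximum is attained and $I$ is continuous.

Let $\mu=R$. Replacing $\min\{H,\ell-1\}$ by $H$ strictly increases the bracket for every $\sigma>0$. It turns the maximum into $\ell D(R/\ell)=E_{\mathrm{UM}}>0$, while the bracket is zero at $\sigma=0$. Hence $I(R)<E_{\mathrm{UM}}$, which proves (i).

As $\mu\to R$, we have $E\to\min\{\ln(1/p),E_{\mathrm{UM}}\}$, so (ii) follows by continuity. Its hypothesis holds near $1-R$ because $E_{\mathrm{UM}}\to0$, as in Corollary 1. ∎

In particular, part 1 of Corollary 1 does not extend to all $\mu<\min\{R,1-R\}$.

## 4 Applications

### 4.1 Code Design

For i.i.d. weights and $\lambda<1$, Theorem 1 and (5) bound the ML failure probability using matrices of size $k_1+1$. The generator matrices are not needed. For example, every MDS-based $(15,5|2)$ code has $\lambda=1/10$, so the upper bound adds on average $1/9$ of an erasure per block. For $k_1=1<k$, we have $\lambda=0$. The bounds then coincide and reduce to the PUM formula of [11].

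In the ranges of Corollary 1, larger fields, time variation and nonlinearity can gain at most a constant factor over the construction (1).

### 4.2 Comparison with Independent Block Codes

Encoding each block separately with an $(n,k)$ MDS code fails with probability
$$F_{\mathrm{ind}}=\mathrm P(Z\ge1)=\Theta(n^{-1/2}e^{-nD(0)}).$$
The advantage of (P)UM codes was proved in [11] for $p\to0$. For long blocks and ML decoding, it extends up to capacity, also for UM codes.

**Theorem 4.** *Let $0<\mu\le R$, $\mu<1-R$ and $0<p<1-R$. Then every MDS-based code has $F_t/F_{\mathrm{ind}}\le e^{-\Omega(n)}$ for all $t$.*

*Proof.* By (7), (8) and Lemma 3, $F_t\le e^{-nD(\mu)}+(2+o(1))e^{-2nD(0)}$. Both exponents exceed $D(0)$. ∎

The four-step decoder does not have this property. Let $p_a=\mathrm P(Z\le-k_1)$ and $Q=p_a/(p_a+F_{\mathrm{ind}})$. By [11, Theorem 1], its success probability for a PUM code converges, as $t,L-t\to\infty$, to
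$$p_a+\mathrm P(-k_1<Z\le0)(2Q-Q^2)+\mathrm P(0<Z\le k_1)Q^2\le p_a+2Q .$$
If $p>1-R-\mu$ and $D(-\mu)>D(0)$, this limit tends to zero as $n\to\infty$. Both conditions hold near capacity.

For example, take $R=1/2$, $\mu=1/12$ and $p=0.47$. Then $D(-\mu)\approx0.0057$ and $D(0)\approx0.0018$, so the four-step decoder recovers a vanishing fraction of a sufficiently long stream. Under ML decoding, the same code has the optimal exponent $E\approx0.0201$, about eleven times that of independent block codes.

### 4.3 Errors Instead of Erasures

In the $q$-ary symmetric channel, each symbol is independently replaced, with probability $p$, by a uniformly random different symbol. For $p\le1-1/q$, this is a degraded version of the erasure channel with parameter $p$. Lemma 2(ii) therefore still bounds the exponent by $E$.

**Theorem 5.** *Under the hypothesis of Theorem 2, every MDS-based code has a decoder for the $q$-ary symmetric channel whose estimate of $c_t$ is wrong with probability at most $e^{-nE+o(n)}$, for all $t$.*

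*Proof.* An $(n,k)$ MDS code with $k\ge2$ requires $q\ge n-k+1$, so $q-1\ge(1-R)n$. Fix a constant $w$ with $e^{\theta k_1}\rho^w\le e^{-nE}$ for large $n$. Let $\mathcal D$ be the projection of the code onto the blocks $j$ with $|j-t|\le w$. Its length is $n'\le(2w+1)n$. Let $S$ be the set of its error-free positions, which is distributed as in the erasure channel. Write $\nu(\cdot)=\nu(\mathcal D,\cdot)$ and $m=\lceil n/\sqrt{\ln n}\,\rceil$.

Call a set of positions *bad* if some word of $\mathcal D$ with nonzero $t$-th block vanishes on it. If $S$ is bad, then either a hidden detour contains block $t$, or the states stay nonzero throughout the $w$ blocks on one side of $t$. Lemma 3, started from the full space $\Sigma$, bounds each of the latter two events by $e^{\theta k_1}\rho^w$. Together with (10), this gives $\mathrm P(S\text{ bad})=O(e^{-nE})$.

Call $S$ *weak* if $S\setminus J$ is bad for some $J$ with $|J|\le m$. For a fixed $J$,
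$$\mathrm P(S\setminus J\text{ bad})=\mathrm P(S\text{ bad}\mid S\cap J=\emptyset)\le p^{-m}\,\mathrm P(S\text{ bad}).$$
There are $e^{o(n)}$ such sets $J$, so $\mathrm P(S\text{ weak})\le e^{-nE+o(n)}$.

A set $S'$ is *consistent* if some word $c'\in\mathcal D$ agrees with the received word on $S'$. The decoder chooses a consistent set with the largest $\nu(S')$ and outputs the $t$-th block of a corresponding $c'$.

Fix $S$ and $S'$, and let $I=S\cap S'$. Consistency of $S'$ means that the error values on $S'\setminus S$ lie in a subspace of codimension $\nu(S')-\nu(I)$. These values are independent and uniform on $\mathbb F\setminus\{0\}$, so this has probability at most $(q-1)^{-(\nu(S')-\nu(I))}$. Except with probability
$$2^{n'}(q-1)^{-m}=o(e^{-nE}),$$
every consistent set therefore satisfies $\nu(S')-\nu(S\cap S')<m$.

Assume that this holds and that the decoder errs. Let $S'$ be its choice and $I=S\cap S'$. Since $S$ is consistent, $\nu(S)\le\nu(S')$, and so $\nu(S)-\nu(I)<m$. The subcode $\mathcal D_I$ vanishing on $I$ contains $c'-c$, whose $t$-th block is nonzero.

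The projection of $\mathcal D_I$ onto $S\setminus I$ has codimension $\nu(S)-\nu(I)<m$. It thus has a systematic basis of vectors of weight at most $m$. Lift this basis to $\mathcal D_I$ and add a basis of the subcode vanishing on $S$. The resulting words span $\mathcal D_I$, and each has at most $m$ nonzero entries in $S$. One of them has a nonzero $t$-th block, so $S$ is weak. ∎

Unlike the erasure decoder, this decoder is not claimed to be efficient.

## 5 Conclusion

We have shown that, in the stated parameter ranges, the MDS property of the constituent codes alone makes a PUM code optimal under ML decoding: up to a constant factor for independent erasures, and in the exponent for errors. The largest memory for which this holds at all $p<1-R$ remains open. It is at least $R(1-R)n/3$, and for $R\le1/2$ it is bounded away from $Rn$ by Theorem 3. Another open problem is to attain the exponent of Theorem 5 in polynomial time.

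## References

[1] Z. Chen, A lower bound on the field size of convolutional codes with a maximum distance profile and an improved construction, arXiv:2305.08388, 2023.

[2] U. Dettmar and U. Sorger, Bounded minimum distance decoding of unit memory codes, *IEEE Trans. Inf. Theory*, **41**, 591–596, 1995.

[3] F. Didier, A new upper bound on the block error probability after decoding over the erasure channel, *IEEE Trans. Inf. Theory*, **52**, 2006.

[4] G. D. Forney, Convolutional codes II: Maximum-likelihood decoding, *Information and Control*, **25**, 222–266, 1974.

[5] B. Gärtner and E. Welzl, A simple sampling lemma: Analysis and applications in geometric optimization, *Discrete Comput. Geom.*, **25**, 569–590, 2001.

[6] K. Huang, W. Guan, X. Wang, J. Zhang and K. Cai, On the analysis of random linear streaming codes in stochastic channels, arXiv:2509.01894, 2025.

[7] M. Kuijper and M. Bossert, On (partial) unit memory codes based on Reed–Solomon codes for streaming, in *IEEE ISIT*, 2016, 920–924.

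[8] G. Lauer, Some optimal partial-unit-memory codes, *IEEE Trans. Inf. Theory*, **25**, 240–243, 1979.

[9] L. Lee, Short unit-memory byte-oriented binary convolutional codes having maximal free distance, *IEEE Trans. Inf. Theory*, **22**, 349–352, 1976.

[10] E. Martinian, *Dynamic Information and Constraints in Source and Channel Coding*, Ph.D. thesis, MIT, 2004.

[11] S. Puchinger, S. Müelich and M. Bossert, On the success probability of decoding (partial) unit memory codes, arXiv:1705.08652, 2017.

[12] N. Shulman and M. Feder, Improved error exponent for time-invariant and periodically time-variant convolutional codes, *IEEE Trans. Inf. Theory*, **46**, 97–103, 2000.

[13] P.-W. Su, Y.-C. Huang, S.-C. Lin, I-H. Wang and C.-C. Wang, Random linear streaming codes in the finite memory length and decoding deadline regime, Part I: Exact analysis, *IEEE Trans. Inf. Theory*, **68**, 2022.

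[14] C. Thommesen and J. Justesen, Bounds on distances and error exponents of unit memory codes, *IEEE Trans. Inf. Theory*, **29**, 637–649, 1983.

[15] V. Tomás, J. Rosenthal and R. Smarandache, Decoding of convolutional codes over the erasure channel, *IEEE Trans. Inf. Theory*, **58**, 90–108, 2012.

[16] A. Wachter-Zeh, M. Stinner and M. Bossert, Efficient decoding of partial unit memory codes of arbitrary rate, arXiv:1202.1692, 2012.

[17] V. Zyablov and V. Sidorenko, On periodic (partial) unit memory codes with maximum free distance, in *Error Control, Cryptology, and Speech Compression*, LNCS **829**, 74–79, 1994.
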